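# A Short Proof of the Graphical Characterization of Possibly-Optimal Counterfactual Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram can tell a bandit agent which arms might be best before any arm is pulled. Park and Lee (2026a) showed that a minimal realizable counterfactual action is possibly optimal exactly when its counterfactual regime graph has an empty interventional border. We give a short, self-contained proof. For sufficiency, every variable outputs its own input, and the reward checks that what it receives could have come from the target action. For necessity, we average over the variables outside the territory of the reward. The argument needs no counterfactual calculus, no vertex coloring, and no separate model for each confounder.

## 1 INTRODUCTION

The Pearl Causal Hierarchy separates observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) questions (Bareinboim et al., 2022). Part of the third layer is open to experiment, since an agent may be able to show different values of one variable to different mechanisms. Raghavan and Bareinboim (2025) determined which counterfactual distributions are *realizable* in this way.

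In a structural causal bandit, the arms are interventions on a system with a known diagram. Lee and Bareinboim (2018) characterized the ordinary interventions that can be optimal. Park and Lee (2026a) added realizable counterfactual actions to the arms, and their main result, Theorem 2, extends the characterization to this larger space.

Their sufficiency proof adapts that of Lee and Bareinboim. After treating an unconfounded case, it builds one model for each confounder, with vertices in three colors and four-valued mechanisms defined by color. It then packs these models into bit strings and extends the result to the whole diagram. Their necessity proof is a twelve-step derivation using counterfactual unnesting and the CTF-calculus. We replace both by direct arguments.

**Example (Cross-checked reports).** Consider $A\to Y\leftarrow B$, with a fair coin $U_1$ on $A\leftrightarrow Y$ and another, $U_2$, on $A\leftrightarrow B$. Let $A$ report $(U_1,U_2)$ and let $B$ report $U_2$. Pay $Y=1$ when the two copies of each coin agree. An agent who overrides $A$ has to guess $U_1$. An agent who leaves $A$ alone but overrides $B$ has to guess $U_2$. So a reward above $1/2$ requires leaving first $A$, and then $B$, untouched. In general, this reasoning spreads by exactly the rules that define the territory of $Y$.

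**Contributions.**

- We introduce a witness model in which every mechanism other than the reward is an identity map (Sec. 3.2).
- We prove sufficiency by showing that the variables left intact by any good competitor form a territory (Sec. 3.3).
- We prove necessity from a single averaging identity (Sec. 3.3).

The proof invokes no earlier theorem on causal models. Appendix A credits the ideas we borrow, and Appendix B matches our definitions with the original ones.

## 2 PRELIMINARIES

Capital letters denote variables, lowercase letters their values, and boldface letters sets. We write $\mathbf x\cap\mathbf Z$ and $\mathbf x\setminus\mathbf Z$ for the parts of an assignment $\mathbf x$ inside and outside $\mathbf Z$.

Fix an acyclic causal diagram $\mathcal G$ on a finite set $\mathbf V$, with a reward $Y\in\mathbf V$. A structural causal model (SCM; Pearl, 2000) *conforming to* $\mathcal G$ specifies domains $\mathcal D_V$, exogenous variables $\mathbf U$, and mechanisms $v=f_V(\mathbf{pa}_V,\mathbf u_V)$. As usual, the exogenous inputs $\mathbf U_{\mathbf A}$ and $\mathbf U_{\mathbf B}$ of disjoint sets $\mathbf A,\mathbf B$ are independent if no bidirected edge joins the two sets. Rewards have finite means. The value of $X$ under $do(\mathbf w)$ is $X_{\mathbf w}(\mathbf u)$.

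A *regime* is a set $\mathbf X_*=\{X_{i[\mathbf w_i]}\}_i$, where the $X_i\neq Y$ are distinct and $Y\notin\mathbf W_i$. Put $\mathbf X=\{X_i\}_i$. The reward of the regime is

$$Y_{\mathbf X_*}(\mathbf u)=Y_{\mathbf x}(\mathbf u),\qquad\text{where } x_i=X_{i[\mathbf w_i]}(\mathbf u),\tag{1}$$

and its mean is $\mu_{\mathbf X_*}$. We allow $X_i\in\mathbf W_i$, so $do(x)$ is the regime $\{X_x\}$. Regimes are evaluated in SCMs whose domains contain the values they name. Two regimes are *equivalent* if their means agree in all such SCMs conforming to $\mathcal G$.

**Definition 1** (Territory and border; Lee and Bareinboim, 2018). Let $\mathcal H$ be a diagram in which every vertex has a directed path to $Y$. A *territory* is a vertex set that contains $Y$ and is closed under taking children and bidirected neighbors in $\mathcal H$. The smallest territory is $\mathbf T=\mathsf{MUCT}(\mathcal H,Y)$. The *interventional border* is $\mathsf{IB}(\mathcal H,Y)=\mathrm{Pa}(\mathbf T)_{\mathcal H}\setminus\mathbf T$.

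A directed path from outside $\mathbf T$ to $Y$ must enter $\mathbf T$. Hence

$$\mathsf{IB}(\mathcal H,Y)=\emptyset\iff\mathsf{MUCT}(\mathcal H,Y)=\mathbf V(\mathcal H).\tag{2}$$

## 3 POSSIBLY-OPTIMAL COUNTERFACTUAL ACTIONS

### 3.1 ACTIONS AND REGIME GRAPHS

Substituting the mechanisms into Eq. (1) turns the reward into a formula. For instance, on the diagram $X\to W\to Y$, $X\to Z\to Y$, the regime $\{W_x,Z_{x'}\}$ gives $f_Y(f_W(x),f_Z(x'))$, with exogenous arguments suppressed. We view this formula as a tree.

**Definition 2** (Evaluation tree). The *tree* of $\mathbf X_*$ consists of *calls* and *constants*. Its root is a call to $Y$ in the outer world. A call to $V$ has one argument for each parent $A$ of $V$ in $\mathcal G$:

- In world $\mathbf w_i$, the argument is the constant that $\mathbf w_i$ assigns to $A$ if $A\in\mathbf W_i$. Otherwise it is a call to $A$ in world $\mathbf w_i$.
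- In the outer world, the argument is formed as in world $\mathbf w_i$ if $A=X_i$. If $A\notin\mathbf X$, it is a call to $A$ in the outer world.

Once the tree is built, the worlds are forgotten. The *position* of a node is the directed path of $\mathcal G$ read from that node to the root.

Applying $f_V(\cdot,\mathbf u_V)$ at every call to $V$ computes $Y_{\mathbf X_*}(\mathbf u)$. Realizability requires that no mechanism be run in two different ways on one unit (Raghavan and Bareinboim, 2025). In terms of the tree, the notions of Park and Lee (2026a) read as follows.

**Definition 3** (Action and regime graph). A regime is an *action* if any two calls to the same variable have identical subtrees. Its *counterfactual regime graph* $\mathcal H_{\mathbf X_*}$ has the called variables as vertices. It contains $A\to V$ when a call to $A$ is an argument of a call to $V$, and it inherits the bidirected edges of $\mathcal G$ between its vertices.

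Thus $\mathcal H_{\mathbf X_*}$ is obtained by deleting the edges that carry constants and keeping the remaining ancestors of $Y$.

**Definition 4** (CTF-MIS and CTF-POMIS). An action is a *counterfactual minimal intervention set* (CTF-MIS) if each $\mathbf w_i$ lists only values met in expanding $X_{i[\mathbf w_i]}$, and no proper subset of the action is equivalent to it. A CTF-MIS is *possibly optimal* (a CTF-POMIS) if some conforming SCM gives it a strictly larger mean than every non-equivalent CTF-MIS.

### 3.2 THE RECORDING MODEL

**Definition 5** (Recording model). Fix a regime $\mathbf X_*$. For each $V\ne Y$, choose a finite set $\mathcal C_V$ of *atoms* containing the values of $V$ named in $\mathbf X_*$. Put an independent fair coin on each bidirected edge, and let $\mathbf U_V$ consist of the coins incident to $V$. Set $\mathcal D_Y=\{0,1\}$. For $V\neq Y$, define in topological order

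$$\mathcal D_V=\mathcal C_V\sqcup(\mathcal D_{\mathbf{Pa}_V}\times\mathcal D_{\mathbf U_V}),\qquad f_V(\mathbf{pa}_V,\mathbf u_V)=(\mathbf{pa}_V,\mathbf u_V).$$

The input $(\mathbf{pa}_Y,\mathbf u_Y)$ received by the root is the *record*. A record is *valid* if $\mathbf X_*$ produces it for some outcome of the coins. Finally, set

$$f_Y=\mathbb I\{\text{the record is valid}\}.$$

This is not circular, because $Y$ is called only at the root. The model is finite, conforms to $\mathcal G$, and has $\mu_{\mathbf X_*}=1$.

A record is a nested tuple. We find its *entry* at a position by following the parent coordinates backward from $Y$. The entry is undefined if an atom is met too early. Under any regime:

- **(R1)** At the position of a call to $V$, the entry is a tuple showing the actual coins $\mathbf u_V$.
- **(R2)** At a position that is not a call, the entry is a constant of the tree, a part of one, or undefined. It therefore does not depend on the coins.

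A competing regime may use tuples as its constants, so it can forge parts of a record. By (R2), however, it cannot adapt a forgery to the coins.

**Lemma 1.** *Two regimes are equivalent if and only if they have the same tree.*

*Proof.* Equal trees give equal rewards. If the trees differ, take the recording model of the first regime, with all values named by either regime as atoms. Every record of either regime then reveals its tree, since tuples mark the calls and atoms give the constants. The two means are therefore $1$ and $0$. $\square$

### 3.3 GRAPHICAL CHARACTERIZATION OF CTF-POMIS

**Theorem 1** (Theorem 2 in Park and Lee, 2026a). *Let $\mathbf X_*$ be a CTF-MIS. Then $\mathbf X_*$ is a CTF-POMIS if and only if $\mathsf{IB}(\mathcal H_{\mathbf X_*},Y)=\emptyset$.*

*Proof.* Let $\tau$ be the tree of $\mathbf X_*$, and write $\mathcal H=\mathcal H_{\mathbf X_*}$.

**(If)** Work in the recording model of $\mathbf X_*$, where $\mu_{\mathbf X_*}=1$. Let $\mathbf Z_*$ be any regime with $\mu_{\mathbf Z_*}>1/2$, and let $\sigma$ be its tree. It suffices to prove $\sigma=\tau$. Define

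$$\mathbf K=\{V\in\mathbf V(\mathcal H):\ \sigma\text{ has a call at every position where }\tau\text{ calls }V\}.$$

We claim that $\mathbf K$ is a territory. It contains $Y$, since both roots are calls. Let $V\in\mathbf K$.

*Children.* Suppose $V\to C$ in $\mathcal H$. As $\mathbf X_*$ is an action, every call to $C$ in $\tau$ has a call to $V$ as an argument. This argument is present in $\sigma$, and hence so is the call to $C$. Thus $C\in\mathbf K$.

*Bidirected neighbors.* Suppose $V\leftrightarrow V'$ in $\mathcal H$, with coin $U$, and $V'\notin\mathbf K$. Choose a position where $\tau$ calls $V$, and a position where $\tau$ calls $V'$ but $\sigma$ has no call. In a valid record, both entries show the same value of $U$, by (R1). Under $\mathbf Z_*$, the first entry shows the actual value of $U$, by (R1), while the second does not depend on the coins, by (R2). So the record can be valid for at most one value of $U$. This contradicts $\mu_{\mathbf Z_*}>1/2$.

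The claim and Eq. (2) give $\mathbf K=\mathbf V(\mathcal H)$. Every call of $\tau$ is therefore a call of $\sigma$. In particular, $\sigma$ has a node wherever $\tau$ has a constant $c$. Some record of $\mathbf Z_*$ is valid, and so has the atom $c$ at this position. Calls return only tuples, so the node is the constant $c$. Hence $\sigma=\tau$.

**(Only if)** Suppose the border is nonempty. Put $\mathbf T=\mathsf{MUCT}(\mathcal H,Y)$ and $\mathbf R=\mathbf V(\mathcal H)\setminus\mathbf T\ne\emptyset$. Fix any conforming SCM. For an assignment $\mathbf r=(r_B)_{B\in\mathbf R}$, define

$$\mathbf Z^{\mathbf r}_*=\{X_{i[\mathbf w_i,\ \mathbf r\setminus\mathbf W_i]}\}_i\ \cup\ \{B_{r_B}:B\in\mathbf R\setminus\mathbf X\}.\tag{3}$$

By Def. 2, its tree is $\tau$ with each outermost call to a variable $B\in\mathbf R$ replaced by the constant $r_B$. Identical subtrees undergo identical replacements, so $\mathbf Z_*^{\mathbf r}$ is an action. Only variables of $\mathbf T$ are still called, so its reward is a function $g(\mathbf r,\mathbf U_{\mathbf T})$.

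In $\tau$, all calls to a given $B\in\mathbf R$ return the same value. Their subtrees call only variables of $\mathbf R$, because $\mathbf T$ is closed under children. These values thus form a function $\rho(\mathbf U_{\mathbf R})$. No bidirected edge joins $\mathbf R$ to $\mathbf T$, so $\mathbf U_{\mathbf R}$ and $\mathbf U_{\mathbf T}$ are independent. Consequently,

$$\mu_{\mathbf X_*}=\mathbb E\,g\big(\rho(\mathbf U_{\mathbf R}),\mathbf U_{\mathbf T}\big)=\mathbb E_{\mathbf r\sim\rho(\mathbf U_{\mathbf R})}\big[\mu_{\mathbf Z_*^{\mathbf r}}\big].\tag{4}$$

Choose $\mathbf r$ with $\mu_{\mathbf Z_*^{\mathbf r}}\ge\mu_{\mathbf X_*}$. Delete the unused subscript values from $\mathbf Z_*^{\mathbf r}$ and pass to a minimal equivalent subset. By Lem. 1 the tree is unchanged, so the result is an action, and hence a CTF-MIS. Its tree differs from $\tau$ because $\mathbf R\neq\emptyset$, so it is not equivalent to $\mathbf X_*$. The SCM was arbitrary, and therefore $\mathbf X_*$ is not a CTF-POMIS. $\square$

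The sufficiency argument works for every choice of subscript values in $\mathbf X_*$. It gives the target a margin of $1/2$ over every non-equivalent regime, including those that are not minimal or not realizable. The large domains of the recording model can be reduced afterward, as we show in Appendix C.

**Corollary 1** (Small witness). *Let $\mathbf X_*$ be a CTF-POMIS whose regime graph has $k$ bidirected edges. The margin of $1/2$ is achieved in a model with a binary reward and $|\mathcal D_V|\le 2^k+|\mathcal C_V|+1$ for all $V\ne Y$.*

**Remark 1.** If $\mathbf X_*$ is an ordinary intervention $do(\mathbf x)$, then Eq. (3) is equivalent to $do(\mathbf x,\mathbf r)$. The proof therefore applies unchanged when only $\mathcal L_{\le2}$ arms are allowed, which is the setting of Lee and Bareinboim (2018).

## 4 LIMITATIONS

**Choice of domains.** The theorem quantifies over all SCMs conforming to the diagram, and our witness chooses its own finite domains. The original proof uses the same freedom, with two bits per confounder in each variable. We make no claim about a variant in which all domains are fixed in advance.

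**Scope of the comparison.** Our claim of simplicity is measured against the published proof of Park and Lee (2026a) and the construction it adapts. We have consulted the opening sections of two later preprints (Park and Lee, 2026b; Elahi et al., 2026), but not their proofs, and cannot exclude overlap with arguments given there.

## 5 CONCLUSION

Both directions of the characterization follow from the two closure rules of a territory. Inside the territory, these rules let the reward detect any variable that has been replaced by a constant. Outside it, they make the incoming values independent of the territory's own noise, so suitable constants do at least as well.

# APPENDIX

## A RELATED WORKS

**Structural causal bandits.** Territories and borders are due to Lee and Bareinboim (2018). So are the two ideas behind our proof: detecting interventions by comparing copies of a hidden fair bit, and averaging over the border. Theorem 1 and the notions in its statement are due to Park and Lee (2026a), who announce corrected statements and proofs in a later report (2026b). Elahi et al. (2026) treat ordinary interventions with several rewards by repeated projection of the graph.

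**Formulas and free models.** Recursive substitution and interventions on individual edges are standard in mediation analysis (Shpitser and Tchetgen Tchetgen, 2016). Letting a function return its own arguments is the Herbrand, or free, interpretation from logic. It is also familiar from program schemes (Luckham et al., 1970), and Lem. 1 is an instance of its usual application. Rewards that verify reported values appear in completeness proofs for value of information (van Merwijk et al., 2022). Our contribution is to combine the free interpretation with a reward that tests validity, so that the closure argument for $\mathbf K$ replaces the construction for each confounder.

## B TECHNICAL DETAILS

### B.1 REALIZABILITY TESTED BY SUBSCRIPTS

Park and Lee (2026a) test realizability by requiring that no variable occur in the counterfactual ancestor set $\mathrm{An}(Y_{\mathbf x},\mathbf X_*)$ with two different subscripts. We check that Theorem 1 also holds when the action space, and minimality within it, are defined by this test.

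Discard the members of $\mathbf X_*$ that the outer world never reaches. This does not change the tree, and a CTF-MIS has no such members. Give each call a *subscript*, consisting of the assignments of its world that are first met on walking backward from its variable. In the outer world, $X_i$ is assigned its constant if $X_i\in\mathbf W_i$, and otherwise a symbol $x_i$ standing for $X_{i[\mathbf w_i]}$. The resulting subscripted variables are exactly the members of $\mathrm{An}(Y_{\mathbf x},\mathbf X_*)$.

A variable and its subscript determine the subtree of the call. Every regime passing the test is therefore an action under Def. 3. The **(If)** argument already handles all competitors and needs no change.

For **(Only if)**, consider a call to $V$ that survives in Eq. (3). Its new subscript is found by walking backward from $V$ until a variable of the old subscript or of $\mathbf R$ is met. An old constant is retained. Any other variable of $\mathbf R$ receives its value in $\mathbf r$, and a symbol for a variable outside $\mathbf R$ stays a symbol. For fixed $\mathbf r$, the result depends only on $V$ and its old subscript. So if $\mathbf X_*$ passes the test, then so does $\mathbf Z_*^{\mathbf r}$ with its unreached members discarded. We then minimize among the equivalent subsets that pass the test.

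We used trees in Def. 3 because that condition is invariant under equivalence, while the subscript test is slightly stricter. On $W\to X\to V\to Z\to Y$ with the extra edge $V\to Y$, the regime $\{X_w,Z_w\}$ has the tree of $do(w)$. Nevertheless, $V$ receives both subscripts $x$ and $w$.

### B.2 EDGES OF THE REGIME GRAPH

Def. 3 deletes the edges that carry constants. This is the graph that Park and Lee (2026a) use in their Algorithm 1 and in the proof of their Corollary 3. Their Sec. 3.2.1 instead writes the edge set as that of the induced subgraph on the called variables. The two can differ, and the theorem requires the deletion.

To see this, take $W\to Z\to Y$, $W\to Y$ and $W\leftrightarrow Y$, with the CTF-MIS $\{Z_w\}$. All three variables are called, and the induced subgraph has an empty border. However,

$$\mu_{\{Z_w\}}=\mathbb E_{z\sim Z_w}\big[\mu_{do(z)}\big]$$

in every conforming SCM, so $\{Z_w\}$ is not a CTF-POMIS. Deleting $W\to Z$ gives the border $\{Z\}$, in agreement with Theorem 1.

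## C OMITTED PROOFS

### C.1 PROOF OF COROLLARY 1

*Proof.* The **(If)** argument uses only the randomness of the $k$ coins in $\mathcal H_{\mathbf X_*}$, so fix the other coins at $0$. Add a new atom $\bot$ for each $V\ne Y$. Call a tuple of $V$ *good* if a call to $V$ in the tree of $\mathbf X_*$ returns it for some outcome of the coins. All calls to $V$ agree, so there are at most $2^k$ good tuples.

Keep only the atoms and good tuples in $\mathcal D_V$, and let $f_V$ return $\bot$ in place of any other tuple. Good tuples and valid records never contain $\bot$. By induction on the tree of any regime in this smaller model, each non-root node takes either its former value or $\bot$. Thus no reward increases, while the evaluation of $\mathbf X_*$ is unchanged. The margin of $1/2$ is preserved. $\square$
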